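# Conserved charges and the measurement cost of scrambling quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetries protect some observables of a scrambling quantum reservoir from exponential concentration, and have been proposed as a route to scalable quantum reservoir computing (QRC). We determine how much this protection is worth. We consider an initially maximally mixed $n$-site reservoir that receives i.i.d. inputs on one site and evolves under one fixed Haar-random symmetric unitary. Our results cover every on-site symmetry of qubits and a family of qudit symmetries, for inputs with full-rank mean. After a washout, the reservoir is read at a single time, shot by shot, by measurements with subexponential complexity and subexponentially many outcomes. The post-processing is arbitrary. If the input drives $r\ge1$ independent charges, we prove that one bit of mutual information about any given input costs at least $\exp\Omega(n^{1/(r+1)}\ln n)$ shots. Local measurements attain this order for the latest input when its charges are uniformly distributed on a convex body. For finite symmetry groups the cost remains exponential. In none of these cases do polynomially many shots give a nonvanishing advantage on a fixed temporal task as $n$ grows.

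---

*Introduction –* A reservoir computer feeds a time series into a fixed dynamical system and trains only the readout. In the quantum scheme of Fujii and Nakajima [1], each input overwrites one site of a spin network, which then evolves unitarily. Outputs are estimated by repeating the experiment, so the number of repetitions, or shots, decides whether the scheme can scale [2].

Without symmetries, scrambling makes the outputs concentrate exponentially in the number $n$ of sites [3,4]. Sannia, Giorgi and Zambrini [3] observed that conserved charges escape this effect. They showed that a magnetization-conserving scrambler efficiently distinguishes two constant input series, and they proposed symmetry as the way to make QRC scalable. However, a resolvable signal need not contain the information that a task asks for. This leaves open whether symmetric scramblers can perform ordinary tasks, such as recalling an input, with polynomially many shots.

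We answer this question for Haar-random scramblers with i.i.d. single-site inputs, for all on-site symmetries of qubits and the readouts defined below. The answer is negative, and it follows from a quantitative law. If the input drives $r\ge1$ charges, then $n^p$ shots reveal at most order $p^{r+1}/n$ bits about any one input, for $1\le p\le(n\ln n)^{1/(r+1)}$. This order is attained for uniformly distributed charges once $p$ exceeds a constant. For such inputs, symmetry reduces the cost of the first bit from an exponential to a stretched exponential, and no further.

Earlier work treats concentration for a reused unitary without symmetry [4], finite-shot capacities of linear readouts [2,5], and memory limits caused by hardware noise [6]. Ref. [7] names size dependence and sampling noise as open directions for information-theoretic diagnostics. Our bounds hold for noiseless dynamics and nonlinear post-processing. The proofs adapt three known ideas: integration by parts for Haar unitaries [8], moment matching for sums of indicators [9], and the bound on Furstenberg entropy by contraction rates [10].

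*Quantum reservoir model –* The reservoir has $n$ sites of fixed dimension $d\ge2$ and evolves as

$$\rho_k=U\,(\sigma_k\otimes \mathrm{Tr}_1\rho_{k-1})\,U^\dagger,\qquad \rho_0=\mathbb 1/d^n. \tag{1}$$

The input states $\sigma_k=\sigma(u_k)$ encode i.i.d. variables $u_k$, as is standard when measuring reservoir capacities [11]. Their law does not depend on $n$. We assume that $\mathbb E\,\sigma(u)$ has full rank, which is automatic for a nonconstant qubit input.

A closed group $G\subset \mathrm U(d)$ acts on site through $g^{\otimes n}$. The Hilbert space splits as $\bigoplus_l V_l\otimes\mathbb C^{D_l}$, with inequivalent irreducible representations $V_l$ and sector projectors $\mathbb P_l$. The scrambler is $U=\bigoplus_l\mathbb 1_{V_l}\otimes U_l$, where the $U_l$ are independent and Haar distributed. It is drawn once and reused in every step and every shot.

**Definition 1** (Driven charges): *We treat two classes of symmetries, each up to global phases.*

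*(a) $G$ is finite. In this case we set $r=0$.*

*(b) $G$ is the unitary group of a unital $\ast$-algebra $\mathfrak a$ of $d\times d$ matrices, the single-site charges. Let $\pi$ be the Hilbert–Schmidt projection onto $\mathfrak a$, and let $\bar\sigma=\mathbb E\,\pi(\sigma)$. Then $r$ is the smallest integer for which, almost surely,*

$$\pi(\sigma(u))=\bar\sigma+\sum_{a=1}^r v_a(u)X_a \tag{2}$$

*with fixed traceless Hermitian $X_a$. We call $v\in\mathbb R^r$ the charge vector.*

We choose the $X_a$ orthonormal for the inner product $\mathrm{Tr}[X^\dagger\bar\sigma^{-1/2}X'\bar\sigma^{-1/2}]$. The vector $v$ has mean zero, and $|v|\le R$ for some constant $R$.

For qubits, the classification of closed subgroups of $\mathrm{SO}(3)$ leaves four possibilities: a finite group, $\mathrm U(1)$, $\mathrm{SU}(2)$, and $\mathrm U(1)$ extended by a spin flip. The first is of class (a), and the next two are of class (b). The last has the same averaged dynamics as $\mathrm U(1)$, as shown in the proof of Lemma 1. All our results apply to it with the same $r$.

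**Definition 2** (Readout protocol): *Fix $c>0$ and a time $t$ with $n^2\le t\le e^{cn}$. Before $U$ is drawn, fix a list $\mathcal M$ of at most $\exp(e^{cn})$ measurements, each with at most $e^{cn}$ outcomes. A protocol prepares $\rho_t$ a total of $S$ times with the same inputs and measures each copy separately. Each measurement is chosen from $\mathcal M$ as any function of $U$ and of the earlier outcomes. The record of outcomes is $Y$.*

The list can contain all Pauli observables. It can also contain every circuit of subexponential size, over a finite gate set, followed by the recording of up to $cn$ bits. Some restriction is needed, since applying $U^\dagger$ would expose the latest input. There is no restriction on how $Y$ is processed.

Mutual information $I$ is measured in nats and is always taken at fixed $U$. For a set $J$ of times, $u_J$ denotes the corresponding inputs. Constants depend only on $d$, $G$ and the input law. All statements hold for sufficiently small $c$ and sufficiently large $n$.

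*Theory framework –* Let $\mathcal T(X)=\mathbb E_U\,UXU^\dagger$. We first solve the averaged dynamics

$$\omega_k=\mathcal T(\sigma_k\otimes\mathrm{Tr}_1\omega_{k-1}),\qquad\omega_0=\rho_0.$$

All proofs are given in the Supplementary Material.

**Lemma 1** (Averaged dynamics): *In class (a), $\|\omega_k-\mathbb 1/d^n\|_1\le Cb^n$ for all $k$, with $b<1$.*

*In class (b), each step replaces a uniformly random site by $\pi(\sigma_k)$. Extend the inputs to $k\le0$, and let $\Omega_k$ be the state obtained by starting in the remote past. Then $\|\omega_t-\Omega_t\|_1\le 2ne^{-n}$, and*

$$\Omega_k=\sum_{A\subset\{1,\dots,n\}}\gamma_{|A|}(X)_A\otimes\bar\sigma^{\otimes A^c}. \tag{3}$$

*Here $\gamma_0=1$, each $\gamma_j$ is a symmetric tensor of order $j$ over $\mathbb R^r$, and $\gamma_j(X)=\sum(\gamma_j)_{a_1\dots a_j}X_{a_1}\otimes\dots\otimes X_{a_j}$. One step acts as*

$$\gamma_j\mapsto\Big(1-\frac jn\Big)\gamma_j+\frac jn\,\mathrm{Sym}(v\otimes\gamma_{j-1}). \tag{4}$$

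The averaged dynamics uses a fresh unitary at every step, whereas Eq. (1) reuses the same one. The next lemma shows that the allowed measurements cannot tell the difference. We write $\mathrm{TV}_M$ for the total variation distance between outcome distributions of the measurement $M$.

**Lemma 2** (One fixed scrambler): *With probability at least $1-e^{-cn}$ over $U$,*

$$\mathbb E_u\max_{M\in\mathcal M}\mathrm{TV}_M(\rho_t,\omega_t)\le e^{-5cn}.$$

Now let $r\ge1$. The tensor $\gamma_j$ collects the $j$-site charge correlations and has $d_j=\binom{j+r-1}{r-1}$ independent entries. Let $x_k=(\gamma_1,\dots,\gamma_K)$ list the correlations of $\Omega_k$ up to order $K$. They determine the whole state very accurately.

**Lemma 3** (Low-order correlations suffice): *Let $7\le K\le n^{3/5}$. Let $\Omega'$ be a fresh sample from the conditional law of $\Omega_t$ given $x_t$. Then*

$$\mathbb E\|\Omega_t-\Omega'\|_1\le Cn^{1-K/6}.$$

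Equation (4) is affine and triangular in $x$. For every input it multiplies volume by $e^{-B_K}$, where, for $K\le n/2$,

$$B_K=-\sum_{j=1}^K d_j\ln\Big(1-\frac jn\Big)=\Theta\Big(\frac{K^{r+1}}n\Big). \tag{5}$$

In the stationary regime, this contraction is the only room available for new information.

**Lemma 4** (Information in the correlations): *Let $1\le K\le n/2$.*

*(i) For every finite set $J$ of times up to $t$, $I(u_J;x_t)\le|J|\,B_K$.*

*(ii) Suppose that $v$ is uniform on a convex body and $K^{r+1}\le n\ln n$. Let $Z$ be an independent standard Gaussian vector. Then $I(u_t;x_t+\varepsilon Z)\ge\frac34B_K$ for some $\varepsilon\ge n^{-CK}$.*

By Lemma 3, $n^p$ shots reveal essentially nothing beyond the correlations of order $O(p)$. Lemma 4 then gives our two main results.

**Theorem 1** (Information bound): *With probability at least $1-e^{-cn}$ over $U$, the following holds for all protocols of Definition 2 and all $J\subset\{1,\dots,t\}$.*

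*If $r\ge1$ and $S\le n^p$, where $1\le p\le(n\ln n)^{1/(r+1)}$, then*

$$I(u_J;Y)\le C\,|J|\,\frac{p^{r+1}}{n}. \tag{6}$$

*If $r=0$ and $S\le e^{cn}$, then $I(u_J;Y)\le e^{-cn}$.*

**Theorem 2** (Optimality): *Let $r\ge1$, and let $v$ be uniform on a convex body in $\mathbb R^r$. There are constants $p_0,c'>0$ with the following property. Let $p_0\le p\le(n\ln n)^{1/(r+1)}$. In each of $S\ge n^p$ shots, measure the first $\lfloor p/p_0\rfloor$ sites with a fixed informationally complete single-site measurement. Then, with probability at least $1-e^{-cn}$ over $U$,*

$$I(u_t;Y)\ge c'\,\frac{p^{r+1}}n. \tag{7}$$

Equation (6) applies at every delay, including zero. With polynomially many shots, a set of inputs must therefore have size of order $n$ before the record contains one bit about it. This rules out every task that is fixed as the reservoir grows.

**Corollary 1** (No fixed task is efficient): *Let $y=f(u_t,u_{t-1},\dots)$ be square integrable, with $f$ independent of $n$. Suppose that $\ln S=o(n^{1/(r+1)}\ln n)$ if $r\ge1$, or $\ln S=o(n)$ if $r=0$. On the event of Theorem 1, every protocol and every estimator $\hat y(Y)$ satisfy*

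$$\mathbb E\,(y-\hat y)^2\ge\mathrm{Var}(y)-o(1).$$

*Analytical example: qubit reservoirs –* Take the conserved magnetization and the encoding $\sqrt{s}\,|0\rangle+\sqrt{1-s}\,|1\rangle$ of Refs. [1,3], with $s$ uniform on $[0,1]$. Then $r=1$, $v=2s-1$, and $\gamma_j=\langle\sigma^z_1\cdots\sigma^z_j\rangle$.

By Eq. (4), $\gamma_1$ is a moving average over about $n$ inputs, with variance $1/[3(2n-1)]$. It is not exponentially concentrated, in agreement with Ref. [3]. It also distinguishes constant input series, because their contributions accumulate. Nevertheless, one bit about the latest random input costs $\exp\Theta(\sqrt n\ln n)$ shots.

The table lists all qubit cases. The lower bounds hold for every nonconstant i.i.d. input. In the last two rows they are attained for the latest input when the charge vector is uniform on a convex body.

| Symmetry and input | $r$ | Shots needed for one bit about one input |
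|---|---|---|
| Finite group, such as parity | 0 | $\exp\Omega(n)$ |
| $\mathrm U(1)$, constant input magnetization | 0 | $\exp\Omega(n)$ |
| $\mathrm U(1)$, varying input magnetization | 1 | $\exp\Omega(n^{1/2}\ln n)$ |
| $\mathrm{SU}(2)$, Bloch vectors of affine dimension $r$ | 1, 2, 3 | $\exp\Omega(n^{1/(r+1)}\ln n)$ |

*Discussion and conclusion –* Avoiding exponential concentration does not make a reservoir scalable. An extensive charge survives scrambling, but overwriting one site renews only a fraction $1/n$ of it. A single input leaves an appreciable trace only when the contraction rates of all resolvable correlations add up to order one. With $r$ charges, this happens at correlation order $n^{1/(r+1)}$.

Theorem 2 establishes optimality for mutual information. We do not prove that this information yields an accurate estimate of a prescribed target at the same cost.

The remaining assumptions indicate where efficient designs may be found. We have not treated local Hamiltonians at finite evolution time, inputs on a growing number of sites, a growing number of charges, or all qudit groups. We also read the reservoir at one time only. A readout that stores earlier outputs can invert Eq. (4) for $j=1$, but it then relies on external classical memory.

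---

# Supplementary Material

## Proofs of the results stated in the main text

The map $\mathcal T$ is the Hilbert–Schmidt projection onto $\mathcal A=\mathrm{span}\{g^{\otimes n}:g\in G\}$. The elements of $\mathcal A$ are permutation invariant, so

$$q:=\dim\mathcal A=\sum_l(\dim V_l)^2\le(n+1)^{d^2}.$$

The constant $C$ may change from line to line.

### Proof of Lemma 1

*Class (a).* Let $g,h$ run over representatives of $G$ modulo phases, including the identity. Put $\mathrm{tr}=\mathrm{Tr}/d$, and fix $b\in(0,1)$ with $|\mathrm{tr}\,h^\dagger g|\le b$ whenever $g\ne h$.

In the normalized Hilbert–Schmidt product, the Gram matrix of the $g^{\otimes n}$ is $\mathbb 1+O(b^n)$. The overlap of $h^{\otimes n}$ with $\mathbb 1\otimes g^{\otimes(n-1)}$ is $\overline{\mathrm{tr}\,h}\,(\mathrm{tr}\,h^\dagger g)^{n-1}$. Hence, in operator norm,

$$\mathcal T(\mathbb 1\otimes g^{\otimes(n-1)})=\overline{\mathrm{tr}\,g}\;g^{\otimes n}+O(b^n).$$

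We also have

$$\mathrm{Tr}[\omega_kg^{\otimes n}]=\mathrm{Tr}[\sigma_kg]\;\mathrm{Tr}[\omega_{k-1}\mathcal T(\mathbb 1\otimes g^{\otimes(n-1)})].$$

For $g\neq\mathbb 1$, the modulus of this number is at most $b$ times its previous value, plus $O(b^n)$. It starts at $O(b^n)$ and therefore remains $O(b^n)$.

Thus $d^n\omega_k-\mathbb 1\in\mathcal A$ has overlap $O(b^n)$ with every $g^{\otimes n}$. Its normalized Hilbert–Schmidt norm is then $O(b^n)$, and this norm bounds $\|\omega_k-\mathbb 1/d^n\|_1$.

*Class (b).* A complex polynomial on $\mathfrak a$ that vanishes on its unitary group vanishes identically. So $\mathcal A=\mathrm{span}\{X^{\otimes n}:X\in\mathfrak a\}$, which is the permutation-invariant part of $\mathfrak a^{\otimes n}$. Therefore $\mathcal T$ is $\pi^{\otimes n}$ followed by a uniformly random permutation of the sites. The map $\pi$ is a unital channel, so $\bar\sigma$ has full rank.

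On states in $\mathcal A$, one step consequently replaces a random site by $\pi(\sigma_k)$. Couple two initial states by using the same random sites. They agree once every site has been replaced, and this fails with probability at most $n(1-1/n)^t\le ne^{-n}$. This proves the existence of $\Omega_k$ and the distance bound.

Starting from $\bar\sigma^{\otimes n}$, the form (3) is preserved. The replaced site belongs to a given set of $j$ sites with probability $j/n$, which gives Eq. (4).

*Qubit $\mathrm U(1)$ with a spin flip.* In a suitable basis, the group consists of diagonal and antidiagonal matrices. The tensor powers of these two kinds span orthogonal spaces. If $\omega_{k-1}$ is diagonal, then $\sigma_k\otimes\mathrm{Tr}_1\omega_{k-1}$ is orthogonal to the second space. By induction, $\omega_k$ is the same as for $\mathrm U(1)$. ∎

### Proof of Lemma 2

Haar measure on $\mathrm U(D)$, with the Hilbert–Schmidt metric, satisfies a logarithmic Sobolev inequality with constant $O(1/D)$ [12]. We use two consequences for products of these groups:

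- The Poincaré inequality $\mathrm{Var}f\le C\sum_lD_l^{-1}\,\mathbb E\|\nabla_lf\|^2$ holds.
- A $\lambda$-Lipschitz function of the blocks with $D_l\ge D$ is subgaussian, with variance parameter $C\lambda^2/D$.

*Step 1: Small sectors.* Let $\Pi$ be the sum of the $\mathbb P_l$ with $D_l\ge D:=e^{c_0n}$. Then $\mathrm{Tr}(\mathbb 1-\Pi)\le qD$.

In class (b), $\mathbb E_u\omega_k$ is a mixture of products of $\bar\sigma$ and $\mathbb 1/d$. Its operator norm is at most $\|\bar\sigma\|^n$, and $\|\bar\sigma\|<1$. In class (a), Lemma 1 applies directly. In both cases we can choose $c_0>0$ such that

$$\mathbb E_u\mathrm{Tr}[(\mathbb 1-\Pi)\omega_k]\le e^{-c_0n}\quad\text{for all }k. \tag{S1}$$

Fix the inputs. Define a truncated evolution by $\tilde\rho_0=\rho_0$ and

$$\chi_k=\Pi(\sigma_k\otimes\mathrm{Tr}_1\tilde\rho_{k-1})\Pi,\qquad\tilde\rho_k=U\chi_kU^\dagger.$$

Define $\tilde\omega_k$ in the same way, with $\mathcal T$ replacing conjugation by $U$.

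*Step 2: An estimate on Kraus operators.* For $s<k\le t$, write the map from $\tilde\rho_s$ to $\tilde\rho_k$ as $\sum_w\Lambda_w(\cdot)\Lambda_w^\dagger$. Each $\Lambda_w$ is a product of $k-s$ factors, each equal to $U\Pi$ times a Kraus operator of the input injection. Every segment of this evolution is trace nonincreasing. We claim that, for any fixed $O$ with $\|O\|\le1$,

$$\mathbb E_U\sum_w\|\mathbb P_l\mathcal T(O\Lambda_w)\|^2\le\frac{Cq^2t^2}{D_l^2}. \tag{S2}$$

The operator inside the norm is a matrix on $V_l$ tensored with the identity. It has at most $q$ entries, each of the form $f_w=\mathrm{Tr}[O'\Lambda_w]/D_l$ with $\|O'\|\le1$. Invariance under $U\mapsto e^{i\theta}U$ gives $\mathbb E f_w=0$.

The gradient of $f_w$ with respect to block $l'$ is a sum of at most $t$ terms, one for each factorization $\Lambda_w=\Lambda_{w''}\Lambda_{w'}$. The squared norm of one term is at most

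$$D_l^{-2}\,\dim V_{l'}\;\|\Lambda_{w'}O'\Lambda_{w''}\mathbb P_{l'}\|_2^2 .$$

Summing the last factor over $w'$ and then over $w''$ gives at most $\mathrm{Tr}\,\mathbb P_{l'}=D_{l'}\dim V_{l'}$. The Poincaré inequality now gives $\sum_w\mathbb E|f_w|^2\le Ct^2q/D_l^2$. Summing over the entries proves (S2).

*Step 3: The mean state.* In sector $l$, let $e_{ij}=\mathbb 1_{V_l}\otimes|i\rangle\langle j|$. Then

$$\sum_{ij}e_{ij}Xe_{ji}=D_l\,\mathbb P_l\mathcal T(X).$$

Consider the derivation defined by $\partial_{ij}U=e_{ij}U$ and $\partial_{ij}U^\dagger=-U^\dagger e_{ij}$. It is a complex linear combination of infinitesimal left translations, so $\mathbb E\,\partial_{ij}f=0$. Apply it to $f=\mathrm{Tr}[Oe_{ji}\tilde\rho_k]$, sum over $i,j$, and divide by $D_l$. Separating the last use of $U$ from the earlier ones gives

$$\mathbb E\,\mathrm{Tr}[O\mathbb P_l\tilde\rho_k]-\mathbb E\,\mathrm{Tr}[\mathbb P_l\mathcal T(O)\chi_k]
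=\sum_{s=1}^{k-1}\mathbb E\sum_w\Big(\mathrm{Tr}[\mathbb P_l\mathcal T(\Lambda_w^\dagger O)\Lambda_w\tilde\rho_s]-\mathrm{Tr}[O\,\mathbb P_l\mathcal T(\Lambda_w)\tilde\rho_s\Lambda_w^\dagger]\Big).$$

We have $\sum_w\|\Lambda_w\tilde\rho_s^{1/2}\|_2^2\le1$. By Cauchy–Schwarz and (S2), the right side has modulus at most $Cqt^2/D_l$.

Summing over the at most $q$ large sectors and optimizing over $O$ gives $\|\mathbb E\tilde\rho_k-\mathcal T(\mathbb E\chi_k)\|_1\le Cq^2t^2/D$. The truncated averaged step contracts the trace norm. Iterating,

$$\|\mathbb E_U\tilde\rho_t-\tilde\omega_t\|_1\le Cq^2t^3/D. \tag{S3}$$

*Step 4: Fluctuations.* The events of all measurements in $\mathcal M$ correspond to at most $\exp(2e^{cn})$ operators $0\le O\le\mathbb 1$. Each function $\mathrm{Tr}[O\tilde\rho_t]$ depends only on the large blocks and is $2t$-Lipschitz. Therefore

$$\mathbb E_U\max_O\big|\mathrm{Tr}[O(\tilde\rho_t-\mathbb E_U\tilde\rho_t)]\big|\le Ct\sqrt{e^{cn}/D}. \tag{S4}$$

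*Step 5: Removing the truncation.* Since $\Pi$ lies in the center of $\mathcal A$, induction gives $0\le\tilde\omega_k\le\omega_k$. By (S1),

$$\mathbb E_u\|\omega_t-\tilde\omega_t\|_1\le te^{-c_0n}.$$

For $X\ge0$ with $\mathrm{Tr}X\le1$, Cauchy–Schwarz gives $\|X-\Pi X\Pi\|_1\le2\sqrt{\mathrm{Tr}[X(\mathbb 1-\Pi)]}$. Summing over the steps,

$$\|\rho_t-\tilde\rho_t\|_1\le2\sqrt{t\,(1-\mathrm{Tr}\tilde\rho_t)}.$$

By (S3), the mean of $1-\mathrm{Tr}\tilde\rho_t$ over $U$ and the inputs is at most $te^{-c_0n}+Cq^2t^3/D$.

For $c\le c_0/20$, these bounds together with (S3) and (S4) give $\mathbb E_{U,u}\max_M\mathrm{TV}_M(\rho_t,\omega_t)\le e^{-6cn}$. Markov's inequality completes the proof. ∎

### Proof of Lemma 3

Write $|\cdot|$ for the Euclidean norm of a tensor. We identify a symmetric tensor $\gamma$ of order $j$ with the polynomial $\gamma(y)=\sum\gamma_{a_1\dots a_j}y_{a_1}\cdots y_{a_j}$. Multiplication of polynomials is the symmetrized tensor product, so $|\gamma\gamma'|\le|\gamma||\gamma'|$.

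*Step 1: Trace norm.* For any full-rank state $\zeta$, Hölder's inequality gives $\|X\|_1\le\|\zeta^{-1/4}X\zeta^{-1/4}\|_2$. The operators $\bar\sigma,X_1,\dots,X_r$ are orthonormal for the inner product chosen after Eq. (2). Taking $\zeta=\bar\sigma^{\otimes n}$, we obtain

$$\|\Omega_t-\Omega'\|_1\le\sum_j\binom nj^{1/2}|\gamma_j-\gamma_j'|. \tag{S5}$$

*Step 2: High orders.* We first show that $\Sigma:=\mathbb E\,vv^{T}\le\mathbb 1$. For $\xi\in\mathbb R^r$, put $F=\bar\sigma^{-1/2}(\sum_a\xi_aX_a)\bar\sigma^{-1/2}$. Then $\xi\cdot v=\mathrm{Tr}[\pi(\sigma)F]$.

For any state $\zeta$, Cauchy–Schwarz gives $(\mathrm{Tr}\,\zeta F)^2\le\mathrm{Tr}[\zeta^{1/2}F\zeta^{1/2}F]$. The right side is concave in $\zeta$ [13]. Hence

$$\mathbb E(\xi\cdot v)^2\le\mathrm{Tr}[\bar\sigma^{1/2}F\bar\sigma^{1/2}F]=|\xi|^2.$$

Let $\Gamma_j=\mathbb E\,\gamma_j\gamma_j^T$. The new input in Eq. (4) has mean zero and is independent of the old state. Stationarity and induction therefore give

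$$\Gamma_j=\frac{j}{2n-j}\,\mathrm{Sym}\,(\Sigma\otimes\Gamma_{j-1})\,\mathrm{Sym}\ \le\ \binom{2n-1}{j}^{-1}\mathrm{Sym}.$$

Set $a_j=\binom nj^{1/2}|\gamma_j|$. Taking traces,

$$\mathbb E\,a_j^2\le d_j\prod_{i=1}^j\frac{n-i+1}{2n-i}\le 2^{1-j}d_j,\qquad\text{so}\qquad\mathbb E\,a_j\le C(3/4)^j. \tag{S6}$$

*Step 3: Zeros of the generating polynomial.* Let $P(y)=\sum_j\binom nj\gamma_j(y)$. Equation (4) becomes

$$P\mapsto(1+v\cdot y)\Big(P-\frac1n\,y\cdot\nabla P\Big). \tag{S7}$$

For fixed $y\in\mathbb C^r$, the monic polynomial $H(z)=z^nP(y/z)$ evolves as

$$H\mapsto\frac{z+v\cdot y}{n}\,\frac{dH}{dz}.$$

Thus erasing a site differentiates $H$, and writing an input adds one zero. By the Gauss–Lucas theorem, the zeros of a derivative lie in the convex hull of the original zeros. Starting from $H=z^n$, all zeros stay in the disk $|z|\le R|y|$. This remains true in the stationary limit.

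Expand $\ln P=\sum_{j\ge1}\kappa_j$ in homogeneous parts. In terms of the zeros $z_i$ of $H$, we have $\kappa_j(y)=-\sum_iz_i^j/j$. The mean of $|\kappa_j(y)|^2$ over the complex unit sphere equals $|\kappa_j|^2/d_j$, and $d_j\le r^j$. Consequently

$$|\kappa_j|\le n\,(R\sqrt r)^j. \tag{S8}$$

*Step 4: Comparison.* Let $P'$ be the generating polynomial of $\Omega'$. It agrees with $P$ up to degree $K$. As formal series,

$$P'=Pe^{W},\qquad W=\sum_{j>K}(\kappa_j'-\kappa_j).$$

Set $K'=\lceil K\ln n\rceil$ and $\beta=\sqrt{2K'/n}$. Since $K\le n^{3/5}$, we have $R\sqrt r\,\beta\le n^{-1/6}$.

The norm $\|f\|_\beta=\sum_j\beta^j|f_j|$ is submultiplicative. By (S8), $\|W\|_\beta\le n^{1-K/6}\le1$, and so $\|e^W-1\|_\beta\le2n^{1-K/6}$.

For $i\le j\le K'$ we have $\binom n{j-i}/\binom nj\le\beta^{2i}$. Expanding $P'-P=P(e^W-1)$ therefore gives

$$\sum_{j\le K'}\binom nj^{1/2}|\gamma_j-\gamma'_j|\le\|e^W-1\|_\beta\sum_ja_j.$$

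By (S6), the mean of this expression is at most $Cn^{1-K/6}$. The state $\Omega'$ has the same law as $\Omega_t$, so the terms $j>K'$ of (S5) have mean at most $C(3/4)^{K'}\le Cn^{-K/6}$. ∎

### Proof of Lemma 4

Put $N=\sum_{j=1}^Kd_j$ and $L=\sum_{j=1}^Kjd_j$. Then

$$L=\frac{r}{r+1}K(N+1)=\Theta(K^{r+1}),\qquad \frac{NK}{2n}\le\frac Ln\le B_K\le\frac{2L}n. \tag{S9}$$

Write Eq. (4) as $x_k=A_vx_{k-1}+b_v$ on $\mathbb R^N$, where $\det A_v=e^{-B_K}$. Let $h$ denote differential entropy, and let $x$ have the stationary law and be independent of $v$. For every $\varepsilon>0$,

$$I(u_k;x_k+\varepsilon Z)=B_K+h(x+\varepsilon Z)-h(x+\varepsilon A_v^{-1}Z\mid v). \tag{S10}$$

This identity holds in any linear coordinates on $\mathbb R^N$.

**Part (i).** Rescale $\gamma_j$ by $(KR)^{-j}$. The diagonal part of $A_v$ has norm $1-1/n$, and its subdiagonal part now has norm at most $1/n$. Hence $\|A_v\|\le1$, so $A_v^{-1}Z$ has covariance at least $\mathbb 1$.

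Adding independent noise cannot decrease entropy, so (S10) is at most $B_K$. Mutual information is lower semicontinuous under weak convergence. Letting $\varepsilon\to0$ gives $I(u_k;x_k)\le B_K$.

The vector $x_t$ is a function of $x_k$ and of the later inputs, which are independent of $(u_k,x_k)$. The chain rule and data processing give

$$I(u_J;x_t)=\sum_{k\in J}I(u_k;x_t\mid u_{J\cap(k,t]})\le\sum_{k\in J}I(u_k;x_k)\le|J|B_K.$$

**Part (ii).** We return to orthonormal coordinates for the $\gamma_j$. The main task is to prove

$$h(x)\ge-CNK\ln n. \tag{S11}$$

By hypothesis, $K^2\le n\ln n$ and $L\le Cn\ln n$. Steps 1 and 2 use complex inputs, only as points at which to evaluate a polynomial.

*Step 1: Creating one correlation.* Consider (S7) in one variable, and let $j\le K$. We construct complex inputs $\alpha_1,\dots,\alpha_j$ of modulus at most $n^3$ that take $P=1$ to $P=1+y^j$.

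Work backwards from $Q_j=1+y^j$. Factor $Q_i=(1+\alpha_iy)\tilde Q_i$ and set

$$Q_{i-1}(y)=\Big(1-\frac yn\frac d{dy}\Big)^{-1}\tilde Q_i(y)=\int_0^\infty ne^{-ns}\,\tilde Q_i(e^sy)\,ds.$$

Each step lowers the degree by one and preserves the constant term. Hence $Q_0=1$, and the $\alpha_i$ have the required effect.

To bound them, suppose that $\tilde Q_i=\prod_\nu(1+b_\nu y)$ with all $|b_\nu|\le\varrho$. Put $\delta=3j/n\le1$. For $|y|\le1/[\varrho(1+\delta)]$ we have $|b_\nu y/(1+b_\nu y)|\le1/\delta$. Therefore

$$\Big|\frac{\tilde Q_i(e^sy)}{\tilde Q_i(y)}-1\Big|\le\Big(1+\frac{e^s-1}\delta\Big)^j-1\le e^{ns/3}-1.$$

The right side integrates to $1/2$ against $ne^{-ns}ds$, so $Q_{i-1}(y)\neq0$ in this disk. The bound on the inverse zeros thus grows by at most a factor $1+\delta$ per step. It starts at $1$, which gives $|\alpha_i|\le e^{3j^2/n}\le n^3$.

*Step 2: A large Jacobian minor.* Write $x=\Psi(\mathbf v;x^\circ)$, where $\mathbf v\in\mathbb R^{rL}$ lists the last $L$ charge vectors and $x^\circ$ is the value of $x$ before them. The component $\gamma_j$ has degree at most $j$ in $\mathbf v$, and its degree-$j$ part is its value at $x^\circ=0$. So every $N\times N$ minor $\Delta$ of $\partial\Psi/\partial\mathbf v$ has degree at most $m=L-N\le NK$. Its degree-$m$ part $\Delta_0$ is the same minor at $x^\circ=0$.

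For each $j\le K$, choose $d_j$ vectors $w\in\{0,\dots,j\}^r$ such that the forms $(w\cdot y)^j$ are a basis in degree $j$. This is possible because a polynomial of degree $j$ that vanishes on this grid is zero. The coefficient matrix of the basis has integer entries, so its determinant has modulus at least $1$.

To each pair $(j,w)$, assign a parameter $z_{j,w}$ and the block of $j$ inputs $z_{j,w}\alpha_iw$, with the $\alpha_i$ of Step 1. Starting from $P=1$, feed in these $N$ blocks in order of decreasing $j$. Their total length is $L$.

The blocks of degree greater than $j$ leave the correlations of orders $1,\dots,j$ equal to zero. By linearity and triangularity of (S7), the final degree-$j$ part of $P$ is

$$\sum_w(1-j/n)^{L_{j,w}}\,z_{j,w}^{\,j}\,(w\cdot y)^j+(\text{a function of the }z_{i,w}\text{ with }i<j).$$

Here $L_{j,w}\le L$ counts the steps after the block.

The Jacobian of the monomial coefficients with respect to $z$ is therefore block triangular. At $z=(1,\dots,1)$, its determinant has modulus at least $e^{-2NKL/n}\ge n^{-CNK}$. Passing to orthonormal coordinates for $\gamma_j$ multiplies each row by a factor of at least $[\binom nj\sqrt{j!}]^{-1}\ge n^{-K}$.

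This Jacobian is the product of $\partial\Psi/\partial\mathbf v$, evaluated at a point $\mathbf v^*$, and an $rL\times N$ matrix. The entries of that matrix and of $\mathbf v^*$ have modulus at most $n^4$. By the Cauchy–Binet formula, some minor satisfies $|\Delta_0(\mathbf v^*)|\ge n^{-CNK}$.

The polynomial $\Delta_0$ has at most $(rL)^m$ monomials. Hence one of its coefficients has modulus at least $n^{-CNK}$. We fix this minor and this monomial.

*Step 3: From the minor to entropy.* The law of $v$ dominates a constant multiple of the uniform law on some cube. On the $L$-fold product of this cube, pair $\Delta$ with the product of Legendre polynomials whose degrees are the exponents of the chosen monomial. Every other monomial of degree at most $m$ is orthogonal to this product. A monic Legendre polynomial of degree $i$ on a fixed interval has norm at least $e^{-Ci}$. Thus, for every $x^\circ$,

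$$\|\Delta\|_{L^2}\ge e^{-C(L+m)}n^{-CNK}\ge n^{-C'NK}.$$

The Carbery–Wright inequality [14] states that a polynomial of degree at most $m\ge1$, under any log-concave probability measure, satisfies

$$\Pr\big(|\Delta|\le s\|\Delta\|_{L^2}\big)\le Cm\,s^{1/m}.$$

The law of $\mathbf v$ is log-concave. Integrating this bound gives

$$\mathbb E\ln|\Delta|\ge\ln\|\Delta\|_{L^2}-Cm\ln(2m)\ge-CNK\ln n.$$

If $m=0$, then $\Delta$ is constant and the last bound is immediate.

Now condition on $x^\circ$ and on all input coordinates except the $N$ columns of the minor. The remaining coordinates belong to at most $N$ independent inputs, so their conditional entropy is at least $-CN$. By Bézout's theorem, each value of $\Psi$ has at most $K^N$ preimages at which $\Delta\ne0$. Conditioning cannot increase entropy, so the change-of-variables formula gives

$$h(x)\ge-CN+\mathbb E\ln|\Delta|-N\ln K.$$

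This proves (S11).

*Step 4: Choosing the resolution.* Let $\phi(s)=h(x+e^sZ)$. This function is nondecreasing and at least $h(x)$. By (S6), $\mathbb E|x|^2\le C$, so $\phi(0)\le CN$. The total increase of $\phi$ on $(-\infty,0]$ is therefore at most $C_1NK\ln n$.

Put $\eta=2(1+R)K/n$. Among the first $\lceil8C_1n\ln n\rceil$ intervals of length $\eta$ to the left of zero, one satisfies

$$\phi(s+\eta)-\phi(s)\le\frac{NK}{8n}\le\frac{B_K}4.$$

Its left endpoint gives $\varepsilon=e^s\ge n^{-C_2K}$.

Finally, $\|A_v-\mathbb 1\|\le\eta/2$, so $\|A_v^{-1}\|\le e^\eta$. The last entropy in (S10) is thus at most $\phi(s+\eta)$, and (S10) is at least $\frac34B_K$. ∎

### Proof of Theorem 1

Fix a unitary $U$ for which Lemma 2 holds.

Suppose first that $r\ge1$. Take $K=\lceil12p\rceil+30$, which is at most $n^{3/5}$. Draw $\Omega'$ as in Lemma 3, conditionally independent of all inputs given $x_t$. Lemmas 1–3 give

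$$\mathbb E\max_M\mathrm{TV}_M(\rho_t,\Omega')\le e^{-5cn}+ne^{-n}+Cn^{1-K/6}\le Cn^{-2p-4}.$$

Let $Y'$ be the record of the same protocol applied to $S$ copies of $\Omega'$. Couple the two experiments shot by shot. As long as their outcomes agree, they choose the same next measurement. Hence

$$\delta:=\Pr(Y\ne Y')\le CSn^{-2p-4}.$$

Each record takes at most $e^{cnS}$ values. By Fano's inequality, with $h_2$ the binary entropy,

$$I(u_J;Y)\le I(u_J;Y')+H(Y\mid Y')\le I(u_J;Y')+h_2(\delta)+\delta cnS. \tag{S12}$$

The last two terms sum to at most $1/n$. The record $Y'$ depends on the inputs only through $x_t$, so Lemma 4(i) bounds the first term by $|J|B_K$. Equation (5) now gives Eq. (6).

If $r=0$, replace $\Omega'$ by the fixed state $\mathbb 1/d^n$ in class (a), or $\bar\sigma^{\otimes n}$ in class (b). Then $I(u_J;Y')=0$. For small $c$, Lemmas 1 and 2 give $\delta\le2Se^{-5cn}$. With $S\le e^{cn}$, the right side of (S12) is at most $e^{-cn}$. ∎

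### Proof of Theorem 2

Take $p_0=2C_2+3$, with $C_2$ as in the proof of Lemma 4, and let $K=\lfloor p/p_0\rfloor$. The measurement has at most $C^K\le e^{cn}$ outcomes, so Lemma 2 applies to it. Fix a unitary $U$ for which that lemma holds.

Put $F_a=\bar\sigma^{-1/2}X_a\bar\sigma^{-1/2}$. By Eq. (3), the entries of $\gamma_j$ are the expectations in $\Omega_t$ of the operators $F_{a_1}\otimes\dots\otimes F_{a_j}$ on the first $j$ sites.

Each $F_a$ is a real linear combination of the single-site measurement effects. This gives a single-shot estimator of $x_t$ that is unbiased in $\Omega_t$ and has norm at most $C^K$. Let $\hat x$ be its average over the actual record $Y$. Bounding the variance directly, and the bias by Lemmas 1 and 2, we get

$$\mathbb E|\hat x-x_t|^2\le C^K\big(S^{-1}+e^{-5cn}+ne^{-n}\big)\le 2C^Kn^{-p}.$$

Take $\varepsilon\ge n^{-C_2K}$ from Lemma 4(ii). The chain rule and the capacity bound for a Gaussian channel give

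$$\frac34B_K\le I(u_t;Y)+I(x_t;x_t+\varepsilon Z\mid Y)\le I(u_t;Y)+\frac{\mathbb E|\hat x-x_t|^2}{2\varepsilon^2}.$$

Since $p\ge p_0K$, the last term is at most $C^Kn^{-3K}\le B_K/4$. Therefore $I(u_t;Y)\ge B_K/2\ge c'p^{r+1}/n$. ∎

### Proof of Corollary 1

Given $\epsilon>0$, approximate $y$ within $\epsilon$ in $L^2$ by a bounded function $y_0$ of the last $\tau$ inputs. Neither this function nor $\tau$ depends on $n$. Let $J$ be the set of these $\tau$ times.

Apply Theorem 1, with $p=\max(1,\ln S/\ln n)$ when $r\ge1$. The hypothesis on $S$ gives $I(u_J;Y)=o(1)$, uniformly over protocols. By Pinsker's inequality,

$$\mathrm{Var}\big(\mathbb E[y_0\mid Y]\big)\le2\|y_0\|_\infty^2\,I(u_J;Y)=o(1).$$

Conditional expectation is a contraction in $L^2$, so the standard deviation of $\mathbb E[y\mid Y]$ is at most $\epsilon+o(1)$. The smallest mean squared error of any estimator is $\mathrm{Var}(y)-\mathrm{Var}(\mathbb E[y\mid Y])$. Since $\epsilon$ is arbitrary, the claim follows. ∎
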